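# Sharp Noise Thresholds for a Stochastic Newton-type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Gaussian noise in the Hessian the undamped accept/reject Newton-type method of Pinta can tolerate. We assume that the gradient is weakly uniformly Newton differentiable on $\mathbb R^n$ with constant $c$, that the Newton differential is bounded and positive definite with inverses bounded by $\Omega$, and that $c\Omega<1$. Let the centered noise have covariance $\Sigma$ and put $T=\Omega^2\operatorname{tr}\Sigma$. If
$$c\Omega+\frac{T}{\sqrt{2+T}-1}<1,$$
the expected number of iterations is $O(\log(1/\varepsilon))$, uniformly in $n$. If the inequality is reversed, there are examples that need exponentially many iterations in $n$. The previous guarantee was $O(\varepsilon^{-2})$ under $c\Omega+n^{3/2}\sqrt T<1$. We also find the sharp thresholds for symmetric, diffuse and white noise. For white noise on a quadratic model problem we compute the exact exponent of the slowdown, and we show that much larger noise restores a polynomial bound.

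***Keywords:*** Newton's Method, Stochastic Optimization, Lower Bounds, Random Matrices, Newton Differentiability

## 1 Introduction

Pinta [1] studies a Newton-type method in which the Newton differential $H$ comes from a stochastic oracle and each step is either accepted or rejected. Proposition 4.1 of [1] treats the oracle $H+N$ with $N\sim\mathcal N(0,\Sigma)$. It bounds the expected number of iterations by $O(\varepsilon^{-2})$ when $c+n^{3/2}\sqrt{\operatorname{tr}\Sigma}<\Omega^{-1}$. We ask how far this condition can be relaxed.

The usual way to handle a random Hessian is to require a small error with some probability, and then to treat that error as adversarial; see [1, 2, 3, 4] and the survey [5]. Write $q=c\Omega$. An adversarial error guarantees descent when $q+2\Omega\|N\|<1$, and no weaker condition on its norm does. The cost of the noise is then linear in its size.

We show that the true cost is quadratic for small noise, and we compute it exactly. In each row below, $q+\Psi<1$ gives linear convergence at a rate independent of $n$. If $q+\Psi>1$, some problem and some noise of that type need exponentially many iterations in $n$.

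| Centered Gaussian noise | $\Psi$ | Threshold at $q=0$ |
|---|---|---|
| arbitrary, $\Omega^2\operatorname{tr}\Sigma\le T$ | $T/(\sqrt{2+T}-1)$ | $T=(\sqrt5-1)/2$ |
| $N=N^\top$, $\Omega^2\operatorname{tr}\Sigma\le T$ | $4T/(2+T)$ | $T=2/3$ |
| diffuse, of level $\nu<1/2$ (Section 4.1) | $2-2\sqrt{1-4\nu^2}$ | $\nu=\sqrt3/4$ |
| independent entries of variance $\nu^2/(\Omega^2n)$ | $2\nu^2$ | $\nu=1/\sqrt2$ |

In the last row, [1] requires $q+n^2\nu<1$, and the adversarial bound requires $q+4\nu<1$ for large $n$.

The closest precise results concern other questions. Sharp rates are known for sketched Hessians, where the noise is multiplicative [6], and averaging the samples gives a different, superlinear method [7]. The typical solution of a large random linear system was described by Geman and Hwang [8], and the bias of a noisy inverse is studied in [9].

Section 2 proves the deterministic inequality behind the first two rows, and Section 3 derives the main theorem from it. Section 4 treats the other two rows and very large noise.

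### 1.1 Stochastics

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The covariance $\Sigma$ of a random matrix acts on $\mathbb R^{n^2}$. The $n\times n$ matrix $G$ has independent standard normal entries, and $\varphi$ is the standard normal density on $\mathbb R^n$. Besides standard Gaussian calculus and Wigner's theorem, we use three results.

**Proposition 1.1** (Median of Quadratic Forms [10]). If $Q$ is a positive semidefinite quadratic form in a centered Gaussian vector, then $\mathbb P(Q\le\mathbb EQ)\ge1/2$.

The next result is the Kac–Rice formula [11, Theorem 6.2] for the Gaussian field $s\mapsto As+g$ on $\mathbb R^n\setminus\{0\}$. Almost surely this field has exactly one zero, which is nondegenerate.

**Proposition 1.2** (Density of the Step). Let $A=H+\eta G$ with $\eta>0$, and let $g\ne0$. Put $\hat s=s/\|s\|$ and
$$\xi(s)=-\frac{g+Hs}{\eta\|s\|},\qquad A_s=H+\eta\,\xi(s)\hat s^\top+\eta\,G(I-\hat s\hat s^\top).$$
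Thus $A_s$ has the law of $A$ conditioned on $As=-g$. The vector $-A^{-1}g$ has the density
$$p(s)=(\eta\|s\|)^{-n}\,\varphi(\xi(s))\,\mathbb E|\det A_s|.$$

**Proposition 1.3** (Norm of a Gaussian Matrix [12]). Let $X$ be a centered Gaussian $n\times n$ matrix with $\|\mathbb EX^\top X\|\le\nu^2$ and $\|\mathbb EXX^\top\|\le\nu^2$, whose covariance has norm at most $v^2$. Then, with an absolute constant $C$,
$$\mathbb E\|X\|\le2\nu+C\sqrt{v\nu}\,(\log 2n)^{3/4}.$$

## 2 Regularity

We use a global form of [1, Assumption 2.3]. The analysis in [1] integrates its subgradient selection along segments, so we take that selection to be the gradient. Second derivatives need not exist everywhere.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is differentiable. Each $\mathcal Hf(x)$ is a nonempty set of symmetric matrices $H$ with $\Omega^{-1}I\preceq H\preceq\omega I$ and
$$\|\nabla f(x)-\nabla f(y)-H(x-y)\|\le c\|x-y\|\quad\text{for all }y.$$
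Moreover, $q=c\Omega\in[0,1)$.

Fix $x$ and $H\in\mathcal Hf(x)$, and write $g=\nabla f(x)$ and $\lambda=(g^\top H^{-1}g)^{1/2}$. Integration along a segment gives
$$\Big|f(x+s)-f(x)-g^\top s-\tfrac12s^\top Hs\Big|\le\tfrac c2\|s\|^2\le\tfrac q2\,s^\top Hs.\tag{1}$$
So $f$ has a unique minimizer $\bar x$. Minimizing the upper and lower bounds in (1) over $s$ yields
$$\frac{\|g\|^2}{4\omega}\le f(x)-f(\bar x)\le\frac{\lambda^2}{2(1-q)}.\tag{2}$$

All our lower bounds use the *model problem*
$$f(x)=\frac{1+q}{2\Omega}\|x\|^2,\qquad\mathcal Hf(x)=\{\Omega^{-1}I\}.$$
It satisfies Assumption 2.1 with $c=q/\Omega$ and $\omega=1/\Omega$.

**Definition 2.2** (Good Steps and Gain). For $\theta>0$, a step $s$ is *$\theta$-good* if $f(x)-f(x+s)\ge\theta\lambda^2/2$. The *gain* of a matrix $X$ at a unit vector $e$ is
$$\Delta(X,e)=2\langle e,d\rangle-(1+q)\|d\|^2,\qquad d=(I+X)^{-1}e.$$

**Lemma 2.3** (Sufficient Decrease). Let Assumption 2.1 hold and let $g\neq0$.

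1. Put $s=-(H+N)^{-1}g$, $X=H^{-1/2}NH^{-1/2}$ and $e=H^{-1/2}g/\lambda$. Then $f(x)-f(x+s)\ge\lambda^2\Delta(X,e)/2$, with equality for the model problem.
2. A $\theta$-good step multiplies $f-f(\bar x)$ by at most $1-\theta(1-q)$. It satisfies $f(x)-f(x+s)\ge c_*\|s\|^2$ and $\|s\|\ge c_*\|g\|$, where
$$c_*=c_*(\theta)=\min\Big\{\frac{\theta}{2\omega},\frac{\theta(1-q)^2}{8\Omega}\Big\}.$$

*Proof.* Part 1 follows from (1) and $H^{1/2}s=-\lambda d$.

In part 2 the contraction follows from (2). Since $s$ decreases $f$, (1) gives $\frac{1-q}2s^\top Hs\le-g^\top s\le\lambda(s^\top Hs)^{1/2}$. Hence $\|s\|^2\le4\Omega\lambda^2/(1-q)^2$, which proves the first inequality. The second follows from $\|g\|\|s\|\ge f(x)-f(x+s)\ge\theta\|g\|^2/(2\omega)$. ∎

For $T>0$ define
$$\Psi_{\rm gen}(T)=\frac{T}{\sqrt{2+T}-1},\qquad\Psi_{\rm sym}(T)=\frac{4T}{2+T}.$$
For either choice of $\Psi$, the number $b=\Psi/2$ satisfies
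$$\max\{(1-b)\beta^2+\beta\gamma\ :\ \beta^2+\gamma^2=T\}=b,\tag{3}$$
where for $\Psi_{\rm sym}$ the maximum is restricted to $\beta=\gamma$.

In the restricted case, (3) reads $(2-b)T/2=b$. In the general case the quadratic form has one positive and one negative eigenvalue. The positive one is $m=b/T=(1+\sqrt{2+T})/(2+2T)$, because
$$m^2-(1-b)m-\tfrac14=(1+T)m^2-m-\tfrac14=0.$$

The key observation is that $X$ and $-X$ cannot both be harmful. Pairing a sample with its negative is the classical antithetic device [13]. Here it enters only the analysis.

**Lemma 2.4** (Two Signs). Let $\|X\|_F^2\le T$. Take $\Psi=\Psi_{\rm gen}(T)$, or $\Psi=\Psi_{\rm sym}(T)$ if $X$ is symmetric. If $q+\Psi<1$, then for every unit vector $e$,
$$\max\{\Delta(X,e),\Delta(-X,e)\}\ge\frac{1-q-\Psi}{4}.$$

*Proof.* In both cases $\Psi<1$ implies $T<2/3$. So $d_\pm=(I\pm X)^{-1}e$ exist and $\|d_\pm\|\ge1/2$. With $u_\pm=d_\pm/\|d_\pm\|$,
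$$\Delta(\pm X,e)=\big(1-q\pm2\langle u_\pm,Xu_\pm\rangle\big)\|d_\pm\|^2.$$
Put $b=\Psi/2$. If the claim fails, then $\langle u_+,Xu_+\rangle<-b$ and $\langle u_-,Xu_-\rangle>b$.

In particular $u_+\ne\pm u_-$. Choose an orthonormal basis whose first two vectors $e_1,e_2$ point along $u_-+u_+$ and $u_--u_+$. Then $u_\mp=(e_1\pm\tau e_2)/\sqrt{1+\tau^2}$ for some $\tau>0$. In this basis put $\beta=X_{21}$, $\gamma=X_{12}$ and $\rho=\beta/\tau$. Subtracting the two inequalities gives
$$\tau(\beta+\gamma)>b(1+\tau^2).\tag{4}$$

The equation $(I+X)d_+=(I-X)d_-$ says that $X(d_-+d_+)=d_--d_+$. Equivalently,
$$X(e_1+\zeta\tau e_2)=\zeta e_1+\tau e_2,\qquad\zeta=\frac{\|d_-\|-\|d_+\|}{\|d_-\|+\|d_+\|}\in(-1,1).\tag{5}$$
Taking norms gives $\tau^2(1-T\zeta^2)\le T-\zeta^2\le T(1-T\zeta^2)$. Hence $\tau^2\le T$, and so $|\tau\beta|\le T$ and $|\tau\gamma|\le T$.

The first two coordinates of (5) are
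$$X_{11}=\zeta(1-\tau\gamma),\qquad\zeta X_{22}=1-\rho.$$
The second shows that $\rho>0$. Together they give
$$X_{11}^2+X_{22}^2\ge2|X_{11}X_{22}|=2|1-\tau\gamma|\,|1-\rho|\ge2(1-T)|1-\rho|\ge T|1-\rho|.$$
Therefore $\beta^2+\gamma^2\le T-T|1-\rho|$. By (3) and homogeneity,
$$(1-b)\beta^2+\beta\gamma\le b-b|1-\rho|.$$

On the other hand, multiply (4) by $\rho$ and subtract $b\beta^2$. Since $0<\tau\beta<1$, this gives
$$(1-b)\beta^2+\beta\gamma>b(\rho+\rho\tau^2-\rho^2\tau^2)=b-b(1-\rho)(1-\tau\beta)\ge b-b|1-\rho|.$$
The last two displays contradict each other. ∎

## 3 Stochastic Framework

**Algorithm 1** (from [1]). The data are $x^0$, $c_0>0$, $\alpha\in(0,1)$ and $\varepsilon>0$. While $\|\nabla f(x^k)\|\ge\varepsilon$:

1. Take $H^k\in\mathcal Hf(x^k)$, depending measurably on the past, and draw an independent copy $N^k$ of $N$.
2. Set $s=-(H^k+N^k)^{-1}\nabla f(x^k)$.
3. If $f(x^k)-f(x^k+s)\ge c_k\|s\|^2$ and $\|s\|\ge c_k\|\nabla f(x^k)\|$, accept: $x^{k+1}=x^k+s$ and $c_{k+1}=c_k$.
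4. Otherwise reject: $x^{k+1}=x^k$ and $c_{k+1}=\alpha c_k$.

Let $K$ be the number of iterations. Singular samples are rejected; they have probability zero for centered Gaussian noise.

**Remark 3.1.** The test printed in [1] omits the square and has $c_k$ on the other side of the second inequality. We use the form that the analysis in [1] needs. Our lower bounds hold for every test that rejects increases of $f$, so they cover both forms.

With $\log_+=\max\{\log,0\}$, define
$$B(\theta)=2+\frac{1}{\theta(1-q)}\log_+\frac{4\omega(f(x^0)-f(\bar x))}{\varepsilon^2}+\frac{\log_+(c_0/c_*(\theta))}{\log(1/\alpha)}.$$
The first part of the next lemma is the counting argument of [1, 2], applied to good steps in place of accurate samples.

**Lemma 3.2** (Counting Iterations). Let Assumption 2.1 hold.

1. Suppose that for every $x\ne\bar x$ and $H\in\mathcal Hf(x)$ the step is $\theta$-good with probability at least $p$. Then $\mathbb EK\le B(\theta)/p$.
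2. On the model problem with $\|\nabla f(x^0)\|\ge\varepsilon$, let $\pi=\mathbb P\big(\Delta(\Omega N,x^0/\|x^0\|)\ge0\big)$. Then $\mathbb EK\ge1/\pi$ and $\mathbb P(K\le k)\le k\pi$.

*Proof.* By (2) and Lemma 2.3, a $j$th accepted good step can occur only if
$$\frac{\varepsilon^2}{4\omega}\le e^{-\theta(1-q)(j-1)}(f(x^0)-f(\bar x)).$$
A $j$th rejected good step can occur only if $c_*<\alpha^{j-1}c_0$. So at most $B(\theta)$ steps are good. The event $\{K>k\}$ is decided before $N^k$ is drawn, whence
$$B(\theta)\ge\sum_{k\ge0}\mathbb P(K>k,\ \text{step $k$ is good})\ge p\,\mathbb EK.$$

In part 2 the iterate stays at $x^0$ until a sample has nonnegative gain. This waiting time is geometric with parameter $\pi$. ∎

We say that a family of noise distributions, indexed by $n$, *stalls* the method if there is $\kappa>0$ such that $\pi\le e^{-\kappa n}$ for all large $n$ and a suitable direction of $x^0$. In that case $\mathbb EK\ge e^{\kappa n}$ on the model problem.

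**Theorem 3.3** (Sharp Trace Threshold). Let $q\in[0,1)$, $T>0$ and $\Psi=\Psi_{\rm gen}(T)$.

1. Suppose $q+\Psi<1$. For every $n$, every $f$ satisfying Assumption 2.1 and every $N\sim\mathcal N(0,\Sigma)$ with $\Omega^2\operatorname{tr}\Sigma\le T$,
$$\mathbb EK\le4B\Big(\frac{1-q-\Psi}{4}\Big).$$
2. Suppose $q+\Psi>1$. Then there are centered Gaussian noises with $\Omega^2\operatorname{tr}\Sigma=T$ that stall the method.

If the noise is restricted to symmetric matrices, both statements hold with $\Psi=\Psi_{\rm sym}(T)$.

*Proof.* 1. Since $\mathbb E\|N\|_F^2=\operatorname{tr}\Sigma$, Proposition 1.1 gives $\Omega^2\|N\|_F^2\le T$ with probability at least $1/2$. On this event $X=H^{-1/2}NH^{-1/2}$ has $\|X\|_F^2\le T$, and $X$ is symmetric if $N$ is.

By Lemmas 2.3 and 2.4, one of $N$ and $-N$ then gives a $(1-q-\Psi)/4$-good step. They have the same law, so the step is good with probability at least $1/4$. Apply Lemma 3.2.

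2\. Let $(\beta,\gamma)$ attain the maximum in (3), so that $2\beta(\beta+\gamma)=\Psi(1+\beta^2)$. Let $e=x^0/\|x^0\|$. Let $z$ be a centered Gaussian vector in $e^\perp$ with covariance $I/(n-1)$, and set
$$\Omega N=\beta\,ze^\top+\gamma\,ez^\top.$$
Then $\Omega^2\operatorname{tr}\Sigma=\beta^2+\gamma^2=T$, and $N$ is symmetric when $\beta=\gamma$.

With $R=\|z\|^2$, we have $d=(e-\beta z)/(1-\beta\gamma R)$. Therefore
$$(1-\beta\gamma R)^2\,\Delta(\Omega N,e)=2(1-\beta\gamma R)-(1+q)(1+\beta^2R).$$
At $R=1$ the right side equals $(1+\beta^2)(1-q-\Psi)<0$. So the gain is negative whenever $R$ lies in a fixed neighborhood of $1$. Since $R\sim\chi^2_{n-1}/(n-1)$, it leaves this neighborhood with exponentially small probability. ∎

**Remark 3.4.** Part 1 needs no moments. If $N$ and $-N$ have the same law, the same proof gives the bound with $4$ replaced by $2/\mathbb P(\Omega^2\|N\|_F^2\le T)$.

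## 4 Applications

The extremal noise in Theorem 3.3 is concentrated on one row and one column. We now apply the framework to noise that is spread over the whole matrix. There $\Omega^2\operatorname{tr}\Sigma$ may be of order $n$.

### 4.1 Diffuse Noise

Call $N\sim\mathcal N(0,\Sigma)$ *$(\nu,\delta)$-diffuse* if
$$\Omega^2\max\{\|\mathbb EN^\top N\|,\|\mathbb ENN^\top\|\}\le\nu^2,\qquad\Omega^2\|\Sigma\|(\log2n)^3\le\delta.$$
The entries may be correlated and have different variances. The standard symmetric noise
$$N=\frac{\nu}{\Omega\sqrt{2(n+1)}}(G+G^\top)\tag{6}$$
has $\Omega^2\mathbb EN^2=\nu^2I$ and $\Omega^2\|\Sigma\|=2\nu^2/(n+1)$. For each $\delta>0$ it is therefore $(\nu,\delta)$-diffuse once $n$ is large.

**Theorem 4.1** (Diffuse Threshold). Let $q\in[0,1)$, $\nu\in(0,1/2)$ and $\Psi=2-2\sqrt{1-4\nu^2}$.

1. If $q+\Psi<1$, there is $\delta=\delta(q,\nu)>0$ such that $\mathbb EK\le2B(1-q-\Psi)$ for every $f$ satisfying Assumption 2.1 and every $(\nu,\delta)$-diffuse noise.
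2. If $q+\Psi>1$, the noise (6) stalls the method.

The matrix $X=H^{-1/2}NH^{-1/2}$ satisfies the hypotheses of Proposition 1.3 with $v^2(\log2n)^3\le\delta$. Below, $o(1)$ refers to $\delta\to0$, uniformly in $n$ and in the law of $X$. Let $\mu$ be the semicircle law on $[-2\nu,2\nu]$, with moments $\mu_\ell$. The following lemma adapts the intrinsic freeness argument of [12], including its bound on crossing terms.

**Lemma 4.2.** For fixed $\ell$, every product $w$ of $\ell$ factors from $\{X,X^\top\}$ satisfies $\|\mathbb Ew\|\le\mu_\ell+o(1)$.

*Proof.* Write $X=\sum_iz_iA_i$, where the $z_i$ are independent standard normals and the $A_i$ are Frobenius-orthogonal with $\|A_i\|_F\le v$. The norm $\|X\|$ is $v$-Lipschitz in $z$. By Proposition 1.3, each of its moments is bounded uniformly for $\delta\le1$.

In what follows, any of the occurrences of the family $(A_i)$ may be transposed. The estimates are unchanged, so we suppress these transposes. For contractions $U_1,U_2,U_3$ we claim that
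$$\Big\|\sum_{i,j}A_iU_1A_jU_2A_iU_3A_j\Big\|\le v^2\nu^2.\tag{7}$$
Apply the sum to a unit vector $y$. By Cauchy–Schwarz, the result has norm at most $\nu(\sum_i\|y_i\|^2)^{1/2}$, where $y_i=\sum_jA_jU_2A_iU_3A_jy$. The $k$th coordinate of $y_i$ is $\langle A_i,U_2^\top M_kU_3^\top\rangle_F$, with $M_k=\sum_j(A_j^\top e_k)(A_jy)^\top$. Using orthogonality twice,
$$\sum_i\|y_i\|^2\le v^2\sum_k\|M_k\|_F^2=v^2\sum_j\|A_j\|_F^2\|A_jy\|^2\le v^4\nu^2.$$
This proves (7).

Gaussian integration by parts in the first factor writes $\mathbb Ew$ as a sum of terms $\sum_i\mathbb E[A_iw_1A_iw_2]$, one for each other factor. The lengths of $w_1$ and $w_2$ add up to $\ell-2$. We compare each term with $\sum_iA_i(\mathbb Ew_1)A_i(\mathbb Ew_2)$, whose norm is at most $\nu^2\|\mathbb Ew_1\|\|\mathbb Ew_2\|$.

To bound the difference, let $z'$ be an independent copy of $z$ and use the identity
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\sum_j\mathbb E\big[\partial_jF_1(z)\,\partial_jF_2(tz+\sqrt{1-t^2}z')\big]\,dt$$
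entrywise. It expresses the difference as a bounded number of averages of sums of the form (7), each followed by one further matrix. That matrix and the $U_i$ are products of boundedly many matrices distributed as $X$ or $X^\top$. By (7) and Hölder's inequality, the difference is $O(v^2)$.

Thus $m_\ell=\max_w\|\mathbb Ew\|$ satisfies $m_0=1$, $m_1=0$ and
$$m_\ell\le\nu^2\sum_{j+k=\ell-2}m_jm_k+o(1).$$
The moments $\mu_\ell$ satisfy this recursion with equality and no error term. Induction finishes the proof. ∎

*Proof of Theorem 4.1.* Put $r=\sqrt{1-4\nu^2}$ and $\phi(x)=\frac2{1+x}-\frac{1+q}{(1+x)^2}$. For $t>2\nu$ we have $\int(t+x)^{-1}d\mu=2/(t+\sqrt{t^2-4\nu^2})$. Its value and derivative at $t=1$ give
$$\Delta_\infty:=\int\phi\,d\mu=\frac{2}{r(1+r)}(1-q-\Psi).$$
Fix $R\in(2\nu,1)$.

1\. By Proposition 1.3 and concentration, $\|X\|\le R$ with probability $1-o(1)$. On this event,
$$1-\Delta(X,e)=\|d-e\|^2+q\|d\|^2=\sum_{j,k\ge0}(q+\mathbf 1_{jk>0})(-1)^{j+k}\langle X^je,X^ke\rangle,$$
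and the series converges uniformly. Let $Q_M$ be the partial sum over $j,k\le M$. The odd moments of $\mu$ vanish and the even ones are positive. So Lemma 4.2 gives, for fixed $M$,
$$\mathbb EQ_M\le\sum_{j,k\ge0}(q+\mathbf 1_{jk>0})\mu_{j+k}+o(1)=1-\Delta_\infty+o(1).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}Q_M=O(v^2)$.

Since $r<1$, we have $\Delta_\infty>1-q-\Psi$. Choose first $M$ large and then $\delta$ small. Chebyshev's inequality yields $\mathbb P(\Delta\ge1-q-\Psi)\ge1/2$, and Lemmas 2.3 and 3.2 apply.

2\. Here $\Delta_\infty<0$ and $X=\Omega N$ is symmetric. Let $\tilde\phi$ be a bounded Lipschitz function that agrees with $\phi$ on $[-R,R]$. Then $\Delta=\langle e,\tilde\phi(X)e\rangle$ unless $\|X\|>R$, which has exponentially small probability.

By orthogonal invariance and Wigner's theorem, $\mathbb E\langle e,\tilde\phi(X)e\rangle\to\Delta_\infty$. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm, so this variable is $O(n^{-1/2})$-Lipschitz in $G$. Gaussian concentration gives $\pi\le e^{-\kappa n}$ for large $n$. ∎

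**Remark 4.3.** Some condition on $\|\Sigma\|$ is needed, however small $\nu$ is. Take $\Omega N=\nu\operatorname{diag}(z_1,\dots,z_n)$ and $e=n^{-1/2}(1,\dots,1)$. Nonnegative gain forces $\|d\|\le2$, and hence $|1+\nu z_i|\ge1/(2\sqrt n)$ for all $i$. So $\pi\le e^{-\kappa\sqrt n}$ for some $\kappa=\kappa(\nu)>0$.

### 4.2 White Noise

For the rest of this section, $N=\eta G$ with $\eta=\nu/(\Omega\sqrt n)$ and $\nu>0$. Put $a=(1+q)/2$ and $z_0=\max\{1-\nu^2,0\}$, and define
$$V(z)=-\frac{z}{2\nu^2}-\frac12\log(1-z),\qquad J(q,\nu)=\min_{0<z\le a}\Big\{\frac{(a-z)^2}{2\nu^2z}+V(z)-V(z_0)\Big\}.$$

**Theorem 4.4** (White Noise Threshold and Exact Exponent).

1. If $q+2\nu^2<1$, then $\mathbb EK\le4B(1-q-2\nu^2)$ for every $n$ and every $f$ satisfying Assumption 2.1.
2. If $q+2\nu^2>1$, then $J(q,\nu)>0$ and the noise stalls the method. More precisely, on the model problem with $\|\nabla f(x^0)\|\ge\varepsilon$, and with $\|x^0\|$ and all other parameters fixed,
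$$\lim_{n\to\infty}\frac1n\log\mathbb EK=J(q,\nu).$$

Part 1 includes noise with $\Omega\|N\|>1$, so the norm bound used in Section 4.1 is not available. We use a comparison that holds in every dimension.

**Lemma 4.5** (Gaussian Minorant). In the setting of Proposition 1.2, let $Z$ be a standard normal vector. For every Borel set $S\subset\mathbb R^n\setminus\{0\}$,
$$\mathbb P(-A^{-1}g\in S)\ge\mathbb P(Z\in\xi(S)).$$

*Proof.* The rows of $A_s$ are independent and the determinant is multilinear. Hence
$$\mathbb E|\det A_s|\ge|\mathbb E\det A_s|=|\det(H+\eta\,\xi(s)\hat s^\top)|.$$
Differentiation gives $D\xi(s)=-(H+\eta\,\xi(s)\hat s^\top)/(\eta\|s\|)$. So $p(s)\ge\varphi(\xi(s))|\det D\xi(s)|$. Integrate over $S$ and use the area formula. ∎

*Proof of Theorem 4.4.* 1. Put $u=-H^{-1}g$ and $w=-\eta H^{-1}Z$. Consider the event
$$\Omega\,w^\top Hw\le\nu^2,\qquad\langle u,w\rangle\le0.$$
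The quadratic form has mean $\Omega\eta^2\operatorname{tr}H^{-1}\le\nu^2$. By Proposition 1.1 and the symmetry $Z\mapsto-Z$, the event has probability at least $1/4$.

On this event $\|w\|\le\nu<1$, so the contraction $s\mapsto u+\|s\|w$ has a fixed point $s\ne0$. It satisfies $\xi(s)=Z$. It also satisfies $\|s\|^2\le\|u\|^2+\nu^2\|s\|^2$, and therefore $\|s\|^2\le\Omega\lambda^2/(1-\nu^2)$. Completing the square in (1),
$$2(f(x)-f(x+s))\ge\lambda^2-(w^\top Hw+c)\|s\|^2\ge\Big(1-\frac{\nu^2+q}{1-\nu^2}\Big)\lambda^2.$$
So $s$ is $(1-q-2\nu^2)$-good. Apply Lemma 4.5 to the set of good steps, and then Lemma 3.2.

2\. The gain depends only on $\Omega N$, so we take $\Omega=1$ to compute its law. This law does not depend on $e$. Let $d=(I+\eta G)^{-1}e$, and put
$$Y=\frac1{\|d\|},\qquad t=\langle e,\hat d\rangle,\qquad\text{so that}\quad\Delta=\frac{2(Yt-a)}{Y^2}.$$
We use Proposition 1.2 with $H=I$ and $g=-e$, in a computation similar to the one for real eigenvalues in [14]. First, $\|\xi(d)\|^2=n(Y^2-2Yt+1)/\nu^2$.

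Take an orthonormal basis that starts with $\hat d$ and in which $e=(t,\sqrt{1-t^2},0,\dots,0)$. The first column of $A_d$ is $Ye$, and its other columns are distributed as those of $I+\eta G$. Expanding along the first column,
$$\det A_d=Y\big(tC_1+\sqrt{1-t^2}\,C_2\big),$$
where the joint law of the cofactors $C_1,C_2$ does not depend on $d$.

Changing the sign of the first row of $G$ fixes $C_1$ and reverses $C_2$. By this symmetry and the triangle inequality,
$$k_n(t):=\frac{\mathbb E|tC_1+\sqrt{1-t^2}\,C_2|}{\mathbb E|C_1|+\mathbb E|C_2|}\in\Big[\tfrac12\min\{|t|,\sqrt{1-t^2}\},\ 1\Big].\tag{8}$$
In polar coordinates the volume element is proportional to $Y^{-n-1}(1-t^2)^{(n-3)/2}\,dY\,dt$, so the powers of $Y$ cancel. The density of $(Y,t)$ on $(0,\infty)\times(-1,1)$ is therefore proportional to
$$k_n(t)(1-t^2)^{-3/2}e^{-nW(Y,t)},\qquad W(Y,t)=\frac{(Y-t)^2}{2\nu^2}+V(t^2).\tag{9}$$

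Let $Z_n(S)$ be the integral of (9) over a nonempty open set $S$. We claim that $\frac1n\log Z_n(S)\to-\inf_SW$. For the upper bound, use $k_n\le1$ and the integrability of $(1-t^2)^{-3/2}e^{-3W}$. For the lower bound, use (8) on a small compact box that avoids $t=0$ and on which $W$ is close to $\inf_SW$.

The function $V$ is strictly convex on $[0,1)$ with minimizer $z_0$, so $\inf W=V(z_0)$. The hypothesis $q+2\nu^2>1$ means $a>z_0$. Now fix $t>0$ and put $z=t^2$. The infimum of $(Y-t)^2$ subject to $Yt>a$ is $(a-z)^2/z$ if $z\le a$, and $0$ otherwise. Since $V$ increases on $[a,1)$,
$$\inf_{\Delta>0}W-\inf W=J(q,\nu).$$
The two nonnegative terms $(a-z)^2/(2\nu^2z)$ and $V(z)-V(z_0)$ have no common zero, and the first blows up as $z\to0$. Thus $J>0$.

The set $\{\Delta=0\}$ is null, so $\pi=e^{-nJ+o(n)}$. Lemma 3.2(2) gives the lower bound on $\mathbb EK$.

For the upper bound, the open sets $\{\Delta>\theta\}$ increase to $\{\Delta>0\}$ as $\theta\downarrow0$. So $\mathbb P(\Delta>\theta)=e^{-nJ_\theta+o(n)}$ for small $\theta$, with $J_\theta\to J$. Apply Lemma 3.2(1), note that $B(\theta)$ does not depend on $n$, and let $\theta\downarrow0$. ∎

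### 4.3 Very Large Noise

Above the threshold, the minimizer in $J$ solves $\nu^2z^2=a^2(1-z)$. Hence $J(q,\nu)\sim a/\nu$ as $\nu\to\infty$. For $q=0$ and $\nu=1,2,10$, the values of $J$ are about $0.068$, $0.141$ and $0.046$. So more noise can make the method faster. The next result locates the end of the slow regime on the model problem, up to a logarithmic factor.

**Proposition 4.6** (Recovery). There is an absolute constant $C$ such that the following hold for white noise.

1. If $n\ge12$ and $\nu\ge2$, then $\mathbb EK\ge e^{n/(8\nu)}/(C\sqrt n)$ on the model problem with $\|\nabla f(x^0)\|\ge\varepsilon$.
2. If $\nu\ge n\omega\Omega$, then $\mathbb EK\le C\,B(1/(10\nu))$ for every $f$ satisfying Assumption 2.1.

*Proof.* 1. Substitute $Y=\nu y/\sqrt n$ and $t=\tau/\sqrt n$. Then (9) becomes
$$k_n(t)\,(1-\tau^2/n)^{(n-3)/2}e^{-y^2/2+y\tau/\nu}\le e^{-(y^2+\tau^2)/8}.$$
Nonnegative gain implies $y^2+\tau^2\ge2y\tau\ge n/\nu$. The integral over this region is at most a constant times $e^{-n/(8\nu)}$. By (8), the integral over $[1,2]^2$ is at least a constant times $n^{-1/2}$. Taking the ratio bounds $\pi$, and Lemma 3.2 applies.

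2\. First consider the step $s=-(\eta G)^{-1}g$ computed from noise alone. By orthogonal invariance, its direction is uniform and independent of its length. The norm of a column of $G^{-1}$ is the reciprocal of the distance from one row of $G$ to the span of the others. So $\|s\|$ has the law of $\|g\|/(\eta|z|)$, with $z$ standard normal.

By the Paley–Zygmund inequality for the direction, the event
$$-g^\top s\ge\frac{\|g\|\|s\|}{2\sqrt n},\qquad\frac{\|g\|}{5\eta}\le\|s\|\le\frac{\|g\|}{4\eta}$$
has probability at least an absolute constant $p_0>0$. The hypothesis says $\eta\ge\omega\sqrt n$. On this event, (1) therefore gives
$$f(x)-f(x+s)\ge-g^\top s-\omega\|s\|^2\ge\frac{\|g\|\|s\|}{4\sqrt n}\ge\frac{\Omega\|g\|^2}{20\nu}\ge\frac{\lambda^2}{20\nu}.$$

The density of the law of $\eta G$ with respect to the law of $H+\eta G$ has second moment $\exp(\|H\|_F^2/\eta^2)<3$. By Cauchy–Schwarz, the actual step is $1/(10\nu)$-good with probability at least $p_0^2/3$. Apply Lemma 3.2. ∎

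**Remark 4.7.** On the model problem, the cost is superpolynomial in $n$ for $2\le\nu=o(n/\log n)$, but it is $O(n\log(1/\varepsilon))$ at $\nu=n$. At that level the steps are short and point in essentially random directions. The method then acts as a random search, with the familiar factor $n$ [15].

## 5 Conclusions

Under the global regularity assumption, the factor $n^{3/2}$ in [1, Proposition 4.1] can be removed, and $\varepsilon^{-2}$ can be replaced by $\log(1/\varepsilon)$. Theorem 3.3 gives the best possible condition in terms of $c\Omega$ and $\Omega^2\operatorname{tr}\Sigma$, apart from the case of equality. Beyond it, no acceptance test that rejects increases of $f$ avoids an exponential cost in the worst case.

Our lower bounds concern full Newton steps computed from one fresh sample. They do not apply to methods that damp the step, regularize the matrix or average the samples. We also have not treated the critical cases $q+\Psi=1$.
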